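# A BARRIER-FREE PROJECTIVE METHOD FOR CONVEX PROGRAMMING OVER GENERAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Karmarkar's algorithm, and its extension to convex objectives by Ye and Tse, use two properties of the simplex. A projective transformation puts any interior point at the common center of an inscribed and a circumscribed sphere with a moderate ratio of radii, and a logarithmic potential ties successive transformations together. We show that the first property alone permits polynomial convergence. Suppose that an oracle supplies such a transformation of a convex set, with ratio at most $\rho-1$, at every interior point, and that we can search along a line for a supporting hyperplane. The transformations at different points may be unrelated. From a centered start, or from an interior point of a bounded problem, a closed convex function can then be minimized to accuracy $\varepsilon$ with $O(\rho\log(1/\varepsilon))$ proximal sub-problems and $O(\rho^2\log(1/\varepsilon))$ oracle calls, in any dimension. The data enter only under the logarithm. For a quadratic objective, each sub-problem is one linear system. In high dimension, the first bound is optimal among deterministic algorithms confined to these operations. It does not follow from the barrier bound, since no power of $\rho$ bounds the best barrier parameter.

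*Key words:* Convex programming, projective transformation, interior ellipsoid, matrix geometric mean, self-concordant barrier.

## Introduction

An interior method needs a local picture of the feasible set, and it needs some assurance that the steps taken in different pictures add up to progress. In Karmarkar's algorithm [7], the picture is a simplex between two concentric spheres of radii $r$ and $R$. The assurance is a potential function.

Ye and Tse [17] observed that the ratio $r/R$ governs one step for any convex objective, once the objective is suitably augmented. This gave them an $O(nL)$ iteration bound for convex quadratic programming. Their estimate for one step (their Lemma 3.2) uses nothing about the simplex except the two spheres. The simplex itself is needed only for the potential (their Lemma 3.3). This suggests a question about the feasible set: *if the two spheres are available at every point, but no potential function is, does the bound $O((R/r)L)$ survive?*

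The general theory does not address this, because it starts from the potential. Nesterov and Nemirovskii [12] derive the ellipsoids from a self-concordant barrier with parameter $\nu$ and obtain $O(\sqrt\nu\log(1/\varepsilon))$ iterations. Current methods for nonsymmetric cones [5, 19], and the circumscribed-cone method of Renegar and Sondjaja [13], also require a barrier. The closest work that we know is by Bubeck, Cohen, Lee and Li [4]. They beat the barrier bound for $\ell_p$ regression by a homotopy specific to that function, and Adil, Kyng, Peng and Sachdeva [1] improved their exponent. We know of no earlier bound for general convex sets that is polynomial in $R/r$ and independent of the dimension.

In this paper, we answer the question affirmatively, with a different algorithm. Section 1 states the problem and the oracles. In Section 2, we show that the Ye–Tse iteration can cycle under these assumptions, and that the local pictures, written in primal–dual form, can be averaged without loss. In Section 3, averaging takes the place of the potential function and gives the iteration bound. Section 4 solves the remaining sub-problem and supplies a starting point. In Section 5, we compare the result with barrier methods, apply it to $p$-norm cones, and prove a matching lower bound in the oracle model.

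Several of our tools are borrowed. The outer iteration is a splitting step of the type of Lions and Mercier [10] and Spingarn [15], with errors measured as by Solodov and Svaiter [14]. The inner iteration is a Frank–Wolfe method [6], and the two loops are nested as in gradient sliding [8]. Splitting has been used inside a barrier method in [9]. Averaging the answers of a non-monotone oracle is the idea behind expected variational inequalities [18].

## 1. Convex programming over a cone

Let $K\subset R^n$ be a closed pointed convex cone with nonempty interior, and let $K^*$ be its dual cone. Let $f:R^n\to R\cup\{+\infty\}$ be closed, proper and convex, with conjugate $f^*$. We consider

CP  minimize $f(x)$ subject to $x\in K$,

CD  maximize $-f^*(s)$ subject to $s\in K^*$.

Linear equations are included in $f$. A convex body is treated as a section of the cone over it. Let $z^*$ be the optimal value of CP. For all $x$ and $s$,

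$$\operatorname{gap}(x,s):=f(x)+f^*(s)\ge s^Tx. \tag{1.1}$$

If $x\in K$ and $s\in K^*$, the gap is therefore nonnegative, and it bounds $f(x)-z^*$.

We reach the objective through the following problem, in which $H$ is positive definite:

SP$(H,w)$  minimize $f(y)+y^THy/2-w^Ty$ over $y\in R^n$.

If $y$ is its solution, then $g=w-Hy$ is a subgradient of $f$ at $y$, so

$$\operatorname{gap}(y,g)=g^Ty. \tag{1.2}$$

When $f$ is a convex quadratic on an affine subspace, SP is one linear system of the same form as (2.3e) in [17].

We reach the cone through two operations.

**A1** For any $x\in\operatorname{int}K$, an oracle returns linear coordinates $(u,\tau)\in R^{n-1}\times R$ in which $x=(0,1)$ and

$$\{\|u\|\le r\tau\}\subset K\subset\{\|u\|\le R\tau\},\qquad 1+R/r\le\rho .$$

**A2** (Boundary search.) For any $x\in\operatorname{int}K$ and $w\in R^n$, we can find $t=\min\{t\ge0: w+tx\in K\}$ and a vector $c\in K^*$ with $c^Tx\le1$ and $c^Tw=-t$.

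In terms of a section of $K$, the coordinates in A1 are a projective transformation that puts the section between two concentric spheres. For the simplex of [17], $\rho=n+1$ in the notation used there. In A2, $c=0$ will do if $t=0$. Otherwise $c$ is a scaled normal of a supporting hyperplane at $w+tx$.

We assume no continuity or consistency of the oracle. We count calls to SP, A1 and A2, and we work in exact real arithmetic.

## 2. Pairs of interior ellipsoids

With a general projective transformation, the Ye–Tse iteration takes a section of $K$ through the current point. It then minimizes the homogeneous extension of the objective over an inscribed ellipsoid in that section, shrunk by a factor $\beta$. This can fail even for a triangle.

**Example 2.1.** Let $K=R^3_+$, and minimize $x_1+x_2$ over the standard triangle. At the point $(5,6,10)$ of $K$, take the section $10x_1+2x_2+x_3=72$ and the ellipse with conjugate semi-axes

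$$(4/3,\,-5,\,-10/3)\quad\text{and}\quad(1,\,-1,\,-8).$$

This ellipse lies in the section, and its tenfold enlargement contains the section. The objective is constant along the second axis. With $\beta=0.3$, the step therefore leads to $(5.4,4.5,9)=0.9\,(6,5,10)$. Use the mirror-image transformation there. Each step reduces the augmented objective, but the iterates alternate between two nonoptimal points of the triangle.

We shall average the oracle's answers instead of following them one at a time. Write $\|z\|_H=(z^THz)^{1/2}$. We call $(x,s,H)$ a *rounding of radius* $\beta$ if

$$\{x+d:\|d\|_H\le\beta\}\subset K,\qquad\{s+d:\|d\|_{H^{-1}}\le\beta\}\subset K^*. \tag{2.1}$$

Equivalently,

$$\sigma^Tx\ge\beta\|\sigma\|_{H^{-1}}\ \ (\sigma\in K^*),\qquad s^Tz\ge\beta\|z\|_H\ \ (z\in K). \tag{2.2}$$

Roundings are preserved by linear changes of coordinates, and the radius may always be decreased. Three further rules follow at once, for $\lambda>0$:

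(a) adding elements of $K$ to $x$ and of $K^*$ to $s$ preserves the radius;

(b) $(\lambda x,\lambda s,H)$ has radius $\lambda\beta$;

(c) $(x,\lambda s,\lambda H)$ has radius $\sqrt\lambda\,\beta$.

**Lemma 2.1.** *The coordinates in* A1 *yield a rounding $(x,s,H)$ of radius $1$ with $s^Tx=1+R/r$. Conversely, a rounding of radius $1$ yields such coordinates with $R/r\le2s^Tx$.*

**Proof.** Put $\lambda=1+R/r$, $s=(0,\lambda)$, and

$$\|(u,\tau)\|_H^2=\lambda\left(\frac{\|u\|^2}{rR}+\tau^2\right).$$

On $K$ we have $\|u\|\le R\tau$, so this is at most $\lambda^2\tau^2$. If $\sigma=(v,\theta)\in K^*$, then $r\|v\|\le\theta$, and

$$\|\sigma\|_{H^{-1}}^2=(rR\|v\|^2+\theta^2)/\lambda\le\theta^2 .$$

This proves (2.2). Conversely, the section $\{z\in K:s^Tz=s^Tx\}$ contains the unit $H$-ball about $x$ in its hyperplane. Its points satisfy $\|z-x\|_H\le s^Tz+s^Tx=2s^Tx$. □

The algorithm uses only the rounding. From now on, A1 may be read as returning a rounding of radius 1 with $s^Tx\le\rho$.

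For positive definite $H_0$ and $H_1$, write $H_0=W^TW$ and $H_1=W^T\Lambda W$ with $\Lambda$ diagonal. Their weighted geometric mean [3] is

$$H_0\,\#_\theta\,H_1=W^T\Lambda^\theta W,\qquad 0\le\theta\le1 .$$

The next lemma is the reason that no potential function will be needed.

**Lemma 2.2.** *If $(x_0,s_0,H_0)$ and $(x_1,s_1,H_1)$ have radius $\beta$, then so does*

$$\big((1-\theta)x_0+\theta x_1,\ (1-\theta)s_0+\theta s_1,\ H_0\,\#_\theta\,H_1\big).$$

**Proof.** Let $H=H_0\,\#_\theta\,H_1$. Hölder's inequality in the coordinates $Wz$ gives

$$\|z\|_H\le\|z\|_{H_0}^{1-\theta}\|z\|_{H_1}^{\theta}\le(1-\theta)\|z\|_{H_0}+\theta\|z\|_{H_1}.$$

Since $H^{-1}=W^{-1}\Lambda^{-\theta}W^{-T}$, the same inequality holds for the three inverse matrices. Now average the inequalities (2.2). □

By induction, any finite family of roundings of radius $\beta$ has an average of radius $\beta$. Its vectors are the arithmetic means, and its matrix is obtained by applying $\#_{1/k}$ for $k=2,3,\ldots$.

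## 3. Averaged interior ellipsoid method

Put $\Gamma=24\rho$; we have not tried to make the constants small. Call $(x^\circ,s^\circ,H)$ *$\mu$-centered* if it is a rounding of radius $\sqrt\mu$ and

$$\operatorname{gap}(x^\circ,s^\circ)\le\Gamma\mu .$$

We begin with an assumption that Section 4 removes for bounded problems.

**A3** A $\mu_0$-centered triple is given, for some $\mu_0>0$.

The algorithm runs in phases, each starting from a $\mu$-centered triple. Divide $f$, $s^\circ$ and $H$ by $\mu$, and change coordinates so that the resulting matrix is $I$. By rule (c), we then have $\mu=1$ and $H=I$. In these coordinates,

$$x^\circ+d\in K\ \text{ and }\ s^\circ+d\in K^*\quad(\|d\|\le1),\qquad\|\sigma\|\le\sigma^Tx^\circ\quad(\sigma\in K^*). \tag{3.1}$$

Each iteration solves SP once. It also solves the following problem, which does not involve $f$:

RP$(v)$  find $x$, $s$, $G$ and $t\ge0$ such that $\big(x+(t+\tfrac1{12})x^\circ,\ s,\ G\big)$ is a rounding of radius 2 and

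$$s^Tx+\tfrac12\|x-s-v\|^2+4\Gamma t\le\Gamma/3. \tag{3.2}$$

Section 4 shows how to solve RP$(v)$ for every $v$. Let $N=\lceil48\Gamma\rceil$, and let a bar denote the average over $k=1,\ldots,N$, taken as in Lemma 2.2.

**Algorithm 3.1.**

**Repeat**

1. Scale so that $\mu=1$ and $H=I$, and set $a=b=0$.
2. For $k=1,\ldots,N$:
   - let $(x_k,s_k,G_k,t_k)$ solve RP$(a-b)$;
   - let $y_k$ solve SP$(I,a+b)$, and put $g_k=a+b-y_k$;
   - replace $a$ by $a-(g_k-s_k)/2$ and $b$ by $b+(x_k-y_k)/2$.
3. Replace $(x^\circ,s^\circ,H)$ by $\big((3\bar y+x^\circ)/4,\ (3\bar g+s^\circ)/4,\ \bar G\big)$.
4. Undo the scaling, and halve $\mu$.

**until** $\Gamma\mu\le\varepsilon$.

The points $y_k$ need not lie in $K$. The first lemma shows that their average stays close to the average of the $x_k$, unless its gap is very negative.

**Lemma 3.1.** *Let $\delta^2=\|\bar x-\bar y\|^2+\|\bar g-\bar s\|^2$. Then*

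$$\operatorname{gap}(\bar y,\bar g)+4\Gamma\bar t+N\delta^2/4\le\Gamma/3. \tag{3.3}$$

**Proof.** Consider one iteration, and drop the index $k$. Put

$$d_1=x-y,\qquad d_2=g-s,\qquad e=x-s-(a-b).$$

Since $y+g=a+b$, we have

$$x+y=2a+e-d_2,\qquad g+s=2b-e+d_1 .$$

Substitute these into the identity

$$2(g^Ty-s^Tx)=d_2^T(x+y)-d_1^T(g+s).$$

The result is

$$g^Ty-s^Tx=a^Td_2-b^Td_1-\tfrac12\big(\|d_1\|^2+\|d_2\|^2\big)+\tfrac12e^T(d_1+d_2).$$

The last term is at most $\frac12\|e\|^2+\frac14(\|d_1\|^2+\|d_2\|^2)$. Let $E$ and $E^+$ be the values of $\|a\|^2+\|b\|^2$ before and after the iteration. Then

$$E-E^+=a^Td_2-b^Td_1-\tfrac14\big(\|d_1\|^2+\|d_2\|^2\big).$$

Hence $g^Ty\le s^Tx+\frac12\|e\|^2+E-E^+$. By (1.2) and (3.2),

$$\operatorname{gap}(y,g)+4\Gamma t+E^+\le E+\Gamma/3 .$$

Initially $E=0$. At the end $a=-N(\bar g-\bar s)/2$ and $b=N(\bar x-\bar y)/2$, so $E=N^2\delta^2/4$. Sum over $k$, divide by $N$, and use the convexity of the gap. □

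The second lemma uses weak duality to exclude a very negative gap.

**Lemma 3.2.** *A phase that starts from a $\mu$-centered triple ends with a rounding of radius $\frac32\sqrt\mu$ whose gap is at most $\Gamma\mu/2$. In particular, the new triple is $\mu'$-centered for every $\mu'\in[\mu/2,2\mu]$.*

**Proof.** We work in the scaled coordinates. By Lemma 2.2,

$$\big(\bar x+(\bar t+\tfrac1{12})x^\circ,\ \bar s,\ \bar G\big)$$

has radius 2. Let $u=\bar t+\delta$, and take any $\theta\ge u+\frac1{12}$. By (3.1),

$$\bar y-\bar x+(\theta-\bar t-\tfrac1{12})x^\circ\in K,\qquad\bar g-\bar s+\theta s^\circ\in K^*.$$

Rules (a) and (b) now show that

$$\left(\frac{\bar y+\theta x^\circ}{1+\theta},\ \frac{\bar g+\theta s^\circ}{1+\theta},\ \bar G\right)\quad\text{has radius }\frac2{1+\theta}. \tag{3.4}$$

The gap of this pair is nonnegative by (1.1). By convexity, it is at most

$$\frac{\operatorname{gap}(\bar y,\bar g)+\theta\Gamma}{1+\theta}. \tag{3.5}$$

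The choice $\theta=u+\frac1{12}$ therefore gives

$$\operatorname{gap}(\bar y,\bar g)\ge-(u+\tfrac1{12})\Gamma .$$

Also,

$$N\delta^2/4\ge4\Gamma\delta-16\Gamma^2/N\ge4\Gamma\delta-\Gamma/3 .$$

Inserting both bounds in (3.3) gives $3u\le\frac13+\frac13+\frac1{12}$, that is, $u\le\frac14$.

We may therefore take $\theta=\frac13$, for which (3.4) is the triple of Step 3. Its radius is $3/2$. By (3.3) and (3.5), its gap is at most $\frac34\cdot\frac\Gamma3+\frac\Gamma4=\frac\Gamma2$. □

Induction over the phases gives the iteration bound.

**Theorem 3.1.** *Assume* A1–A3, *and let $0<\varepsilon\le\Gamma\mu_0/2$. Algorithm* 3.1 *stops after $\lceil\log_2(\Gamma\mu_0/\varepsilon)\rceil$ phases with $x^\circ\in\operatorname{int}K$, $s^\circ\in\operatorname{int}K^*$ and $\operatorname{gap}(x^\circ,s^\circ)\le\varepsilon$. It solves*

$$O\big(\rho\log(\Gamma\mu_0/\varepsilon)\big)$$

*problems* SP *and as many problems* RP. □

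The optimal value need not be known. The matrix in SP is fixed during a phase, so for a quadratic objective the linear system is factored once per phase.

## 4. Solving the rounding sub-problem

We keep the scaled coordinates of Section 3. The left side of (3.2) can be rewritten as

$$\Psi(x,s,t)=\tfrac12\|x-v\|^2+h(s)+4\Gamma t,\qquad h(s)=v^Ts+\tfrac12\|s\|^2 .$$

This function is convex, and by Lemma 2.2 we are free to average the oracle's answers. This allows a Frank–Wolfe iteration. Let $M=\lceil1728\,\Gamma\rceil$.

**Procedure 4.1.** Start with $x=s=0$, $t=0$ and $G=I$. For $j=1,\ldots,M$, with $\alpha=2/(j+1)$:

1. Put $w=v+s$. Apply A2 to $x^\circ$ and $w$, obtaining $t'$ and $c$.
2. Put $z=w+(t'+\frac1{12})x^\circ$, which is interior to $K$. Apply A1 at $z$, obtaining $(z,\sigma,H')$.
3. Put $\ell=4\sigma+4\Gamma c$.
4. Replace $(x,s,t)$ by $(1-\alpha)(x,s,t)+\alpha(w,\ell,t')$, and $G$ by $G\,\#_\alpha\,(4H')$.

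**Lemma 4.1.** *Procedure* 4.1 *solves* RP$(v)$ *for every $v\in R^n$.*

**Proof.** By rules (c) and (a), $(z,\ell,4H')$ has radius 2. The first step has $\alpha=1$. Lemma 2.2 then shows that $(x+(t+\frac1{12})x^\circ,s,G)$ has radius 2 after every step.

We have $4\sigma^Tz\le4\rho=\Gamma/6$ and $w+t'x^\circ\in K$. Hence $4\sigma^Tx^\circ\le2\Gamma$ and $4\sigma^Tw\le\Gamma/6$. With A2 and (3.1), this gives

$$\|\ell\|\le\ell^Tx^\circ\le6\Gamma,\qquad\ell^Tw+4\Gamma t'\le\Gamma/6. \tag{4.1}$$

The vector $s$ is zero or an average of earlier vectors $\ell$, so $\|\ell-s\|\le12\Gamma$.

Let a plus sign mark the values after a step. Since $w-v=s$, convexity gives

$$\tfrac12\|x^+-v\|^2\le(1-\alpha)\tfrac12\|x-v\|^2+\tfrac\alpha2\|s\|^2 .$$

Since $\nabla h(s)=w$ and $w^Ts=h(s)+\frac12\|s\|^2$, we also have

$$h(s^+)=(1-\alpha)h(s)-\tfrac\alpha2\|s\|^2+\alpha\,\ell^Tw+\tfrac{\alpha^2}2\|\ell-s\|^2 .$$

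Adding these relations and using (4.1), we obtain

$$\Psi^+\le(1-\alpha)\Psi+\alpha\Gamma/6+72\alpha^2\Gamma^2 .$$

Let $\Delta_j$ be the value of $\Psi-\Gamma/6$ after step $j$. Then

$$j(j+1)\Delta_j\le(j-1)j\,\Delta_{j-1}+288\,\Gamma^2 .$$

Hence $\Delta_M\le288\,\Gamma^2/(M+1)\le\Gamma/6$, which is (3.2). □

**Corollary 4.1.** *Under the assumptions of Theorem* 3.1, *Algorithm* 3.1 *with Procedure* 4.1 *makes $O(\rho^2\log(\Gamma\mu_0/\varepsilon))$ calls to* A1 *and* A2. □

Each step of the procedure also computes one geometric mean, which requires a symmetric eigendecomposition.

Lemma 3.2 allows $\mu$ to be doubled as well as halved. This lets us remove A3 by first following an auxiliary problem backwards, as is customary for barrier methods [12].

**Theorem 4.1.** *Assume* A1 *and* A2. *Let $X=\{x\in K:\tau^Tx=1\}$ with $\tau\in\operatorname{int}K^*$, and let $f=+\infty$ off the hyperplane $\tau^Tx=1$. Suppose that we are given $x^0\in X\cap\operatorname{int}K$, a subgradient $g^0$ of $f$ at $x^0$, and numbers $V>0$ and $0<\omega\le1$ such that*

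$$|(g^0)^T(x-x^0)|\le V\quad\text{and}\quad x^0-\omega(x-x^0)\in X\qquad\text{for all }x\in X .$$

*For $0<\varepsilon\le V/2$, put $L=\log(V/(\omega\varepsilon))$. Then a point $x\in X$ with $f(x)-z^*\le\varepsilon$ can be found with $O(\rho L)$ problems* SP *and $O(\rho^2L)$ calls to* A1 *and* A2.

**Proof.** Obtain $(x^0,s^0,H)$ from A1. Put

$$\mu_0=V/\rho,\qquad q=\mu_0s^0-g^0+\big((g^0)^Tx^0\big)\tau,\qquad f_1(x)=f(x)+q^Tx .$$

A problem SP for $f_1$ is a problem SP for $f$ with a shifted vector $w$. Multiples of $\tau$ are normal to the domain of $f$, so $\mu_0s^0$ is a subgradient of $f_1$ at $x^0$. The gap of $(x^0,\mu_0s^0)$ for $f_1$ is thus at most $\mu_0\rho$. By rule (c), $(x^0,\mu_0s^0,\mu_0H)$ is $\mu_0$-centered for $f_1$.

For $x\in X$, the hypothesis on $\omega$ gives $0\le(s^0)^Tx\le(1+1/\omega)\rho$. Hence $|q^Tx|\le C:=3V/\omega$ on $X$, and so $C\tau-q\in K^*$.

Run phases on $f_1$ at the levels $\mu_0,2\mu_0,4\mu_0,\ldots$. Stop after the first phase whose level $\mu$ is at least $\mu_0/\omega$, and let $(x,s,H)$ be its output. Put $s'=s+C\tau-q$. By rule (a), $(x,s',H)$ has radius $\sqrt\mu$. Moreover $f^*(s')=f_1^*(s)+C$, so

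$$f(x)+f^*(s')\le\Gamma\mu/2+2C\le\Gamma\mu .$$

After at most $2+\log_2(1/\omega)$ phases, we therefore have a $\mu$-centered triple for $f$ with $\Gamma\mu\le48V/\omega$. Apply Theorem 3.1 and Corollary 4.1. □

## 5. Relation to barrier methods

Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu$. Its unit Dikin ellipsoids lie in $K$. Its conjugate is such a barrier for $K^*$, with Hessian $\nabla^2F(x)^{-1}$ at $-\nabla F(x)$ [12, Chapter 2]. Thus

$$\big(x,\,-\nabla F(x),\,\nabla^2F(x)\big)$$

is a rounding of radius 1 with $s^Tx=\nu$. A barrier is one way to obtain A1, with $\rho=\nu$.

Roundings also combine as barriers do. For a product of cones, take block-diagonal matrices, and the values of $\rho$ add. For the intersection of $K$ with a subspace that meets its interior, restrict $s$ and $H$, and $\rho$ does not increase.

The next lemma gives roundings that need no barrier. For a differentiable convex function $\varphi$ on $R^m$, let

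$$K_\varphi=\operatorname{cl}\{(u,t,\tau):\tau>0,\ t\ge\tau\varphi(u/\tau)\}.$$

This is the epigraph of the augmented function of Ye and Tse. Put

$$D_u(d)=\varphi(u+d)-\varphi(u)-\nabla\varphi(u)^Td .$$

**Lemma 5.1.** *Let $R\ge1$. Suppose that for every $u$ and $\delta>0$ we have a positive definite $W$ such that $D_u(d)\le\delta$ when $\|d\|_W\le1$, and $D_u(d)\ge\delta$ when $\|d\|_W\ge R$. Then $K_\varphi$ satisfies* A1 *with $\rho=5R$.*

**Proof.** Up to a positive factor, an interior point has the form $(u_0,\varphi(u_0)+\delta,1)$. Use the linear coordinates

$$d=u-\tau u_0,\qquad\xi=\big(t-\tau\varphi(u_0)-\nabla\varphi(u_0)^Td\big)/\delta,\qquad\tau .$$

The point becomes $(0,1,1)$, and the constraint becomes $\xi\ge\tau D_{u_0}(d/\tau)/\delta$. The function $D_{u_0}$ is convex and vanishes at 0. Hence

$$D_{u_0}(d)\le\delta\|d\|_W\ \text{ for }\|d\|_W\le1,\qquad D_{u_0}(d)\ge\delta\big(\|d\|_W/R-1\big)\ \text{ for all }d .$$

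It follows that

$$\{\|d\|_W\le\min(\xi,\tau)\}\subset K_\varphi\subset\{\xi\ge0,\ \tau\ge0,\ \|d\|_W\le R(\xi+\tau)\}.$$

Give the section $\xi+\tau=2$ the coordinates $(W^{1/2}d,\ \xi-1)$. It contains the ball of radius $1/\sqrt2$ and lies in the ball of radius $\sqrt5R$. Finally, $1+\sqrt{10}R\le5R$. □

For example, suppose that

$$\tfrac12\|d\|^2\le D_u(d)\le\tfrac\kappa2\|d\|^2\quad\text{for all }u\text{ and }d. \tag{5.1}$$

Then $W=\kappa I/(2\delta)$ gives $\rho=5\sqrt\kappa$. The count of sub-problems in Theorem 3.1 thus specializes both to Karmarkar's $O(nL)$ and to the $O(\sqrt\kappa L)$ of accelerated gradient methods [11].

**Lemma 5.2.** *For fixed $1<p<\infty$, the cone $\{(u,\tau)\in R^{m+1}:\|u\|_p\le\tau\}$ satisfies* A1 *with $\rho=O(m^{|1/2-1/p|})$.*

**Proof.** The cone is the intersection of $K_\varphi$ with the subspace $t=\tau$, where $\varphi(u)=\sum_i|u_i|^p$. It suffices to apply Lemma 5.1 to $\varphi$.

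Let $\psi_i(d)=(|u_i|+|d|)^{p-2}d^2$. The $i$th term of $D_u(d)$ lies between $c\,\psi_i(d_i)$ and $C\psi_i(d_i)$, where $0<c\le1\le C$ depend only on $p$. This estimate is standard (compare [1]). By homogeneity it reduces to $u_i\in\{0,1\}$, where the quotient is continuous and positive and has positive limits at $0$ and $\pm\infty$.

Choose $r_i>0$ with $\psi_i(r_i)=\delta/m$, and put $z_i=|d_i|/r_i$. The quotient $\psi_i(d_i)/\psi_i(r_i)$ lies between $z_i^2$ and $z_i^p$. Write $p_-=\min(2,p)$, $p_+=\max(2,p)$ and $|z|_q=(m^{-1}\sum_iz_i^q)^{1/q}$. Then

$$c\big(|z|_{p_-}^{p_-}-1\big)\le D_u(d)/\delta\le C\big(|z|_{p_+}^{p_+}+1\big).$$

Thus $D_u(d)\ge\delta$ when $|z|_{p_-}$ exceeds a constant. By convexity, $D_u(d)\le\delta$ when $|z|_{p_+}\le1/(2C)$. One of these two norms is Euclidean, and they differ by a factor of at most $m^{|1/2-1/p|}$. □

**Corollary 5.1.** *Let $f$ be a convex quadratic on an affine subspace. Let $K$ be a product of $p_i$-norm cones in $R^{m_i+1}$, with the $p_i$ drawn from a fixed finite subset of $(1,\infty)$. Under* A3, *accuracy $\varepsilon\le\Gamma\mu_0/2$ is reached after solving*

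$$O\Big(\sum_im_i^{|1/2-1/p_i|}\ \log(\Gamma\mu_0/\varepsilon)\Big)$$

*linear systems* SP. □

The barrier bound for these problems has the factor $(\sum_im_i)^{1/2}$ [12]. For $k$ cones of equal size $m$ and exponent $p>2$, ours is smaller when $k=o(m^{2/p})$. This compares numbers of linear systems, and the work of Procedure 4.1 is additional. For a single $\ell_p$ term in the objective, our exponent is that of [4], and the exponent of [1] is better. Corollary 5.1 covers general conic constraints with several exponents at once.

Theorem 3.1 cannot be recovered by first constructing a barrier from the roundings. For $p>2$, every self-concordant barrier on the unit ball of $\ell_p^m$ has

$$\nu\ge m^{1/p}\big/\big(O(p)\log m\big)^{p/(p-2)}$$

[4, Theorem 5 of the arXiv version]. By Lemma 5.2, $\rho=o(\sqrt\nu)$ for each fixed $2<p<3$. Taking $p$ close to 2 shows that no power of $\rho$ bounds $\nu$.

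On the other hand, a barrier gives $\sqrt\nu$ where Theorem 3.1 gives $\nu$. We now show that a square root is impossible with only our oracles. The proof uses the tridiagonal example of [11], divided between two oracles as in [2, 16].

**Theorem 5.1.** *Let $\rho\ge10$ and $n\ge4J+7$. Consider a deterministic algorithm that receives the triple of* A3, *reaches $f$ only through* SP *and $K$ only through* A1 *and* A2, *and makes at most $J$ calls in all. There is an instance in $R^n$, with $f$ linear on an affine subspace and $\Gamma\mu_0\le\rho^2$, on which its output $x$ is infeasible or satisfies*

$$f(x)-z^*\ge\tfrac12\exp\big(-40(k+2)/\rho\big),$$

*where $k$ is the number of its calls to* SP.

**Proof.** Put $\kappa=\rho^2/25\ge4$. For orthonormal $v_0,v_1,\ldots\in R^{n-2}$, to be chosen during the run, define

$$\varphi_i(u)=\tfrac12\|u\|^2+\frac{\kappa-1}4\sum_{j=0}^{i}\big((v_{2j}-v_{2j+1})^Tu\big)^2 .$$

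Let $f_i(u,t,\tau)=t$ on the affine subspace

$$\tau=1,\qquad v_0^Tu=1,\qquad v_{2j-1}^Tu=v_{2j}^Tu\quad(1\le j\le i),$$

and let $f_i=+\infty$ elsewhere. Each $\varphi_i$ satisfies (5.1). Lemma 5.1 therefore supplies an oracle A1 whose answer depends only on the query point and on the value and gradient of $\varphi_i$ at $u/\tau$.

*The start.* Choose $v_0$ and $v_1$, and put $\delta=2\kappa$. At $(0,\delta,1)$, Lemmas 5.1 and 2.1 give a rounding of radius 1 with $s=\frac\lambda2(0,1/\delta,1)$ and $\lambda\le\rho$. It is the same for all $i$. Put

$$x^\circ=(v_0,\delta,1)=\tfrac12(0,\delta,1)+\tfrac12(2v_0,\delta,1),\qquad s^\circ=(0,1,\delta).$$

Since $(2v_0,\delta,1)\in K_{\varphi_i}$, rules (b), (a) and (c) give a rounding $(x^\circ,s^\circ,H)$ of radius $\sqrt{\delta/\lambda}$. Its gap for every $f_i$ is $2\delta$. It is therefore $\mu_0$-centered with $\Gamma\mu_0=2\delta\le\rho^2$.

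*The answers.* Keep a record of the $u$-components of all arguments of A1 and A2 and of all solutions of SP. Choose each new $v_j$ orthogonal to the earlier ones and to the current record. After $i$ calls to SP, answer A1 and A2 for the cone $K_{\varphi_i}$. At the next call to SP, choose $v_{2i+2}$, answer for $f_{i+1}$, record the solution, and then choose $v_{2i+3}$.

When the algorithm stops, record its output and choose $v_{2k+2}$ and $v_{2k+3}$. The record has at most $2J+1$ vectors, so the dimension suffices. The instance is $f=f_I$ and $K=K_{\varphi_I}$, with $I=k+1$.

All answers are correct for this instance. A solution of SP for $f_i$ satisfies the later equations, whose two sides vanish, and so remains optimal. On the span of the vectors recorded before the $(i+1)$th call to SP, the functions $\varphi_I$ and $\varphi_i$ have the same values and gradients. The answers of A1 and the numbers $t$ in A2 are therefore unchanged. The vectors $c$ in A2 remain valid because $K\subset K_{\varphi_i}$.

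*The error.* Let $u^*$ be optimal. Put $a_0=1$ and $a_j=v_{2j-1}^Tu^*$ for $1\le j\le I+1$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The optimality conditions are

$$a_{j-1}+a_{j+1}=(q+q^{-1})a_j\quad(1\le j\le I),\qquad a_{I+1}=\frac{\kappa-1}{\kappa+1}\,a_I .$$

Here $a_I\ne0$, since otherwise $a_0=0$. Backward induction gives $q\le a_{j+1}/a_j\le1$ for $0\le j\le I$. Hence $a_{I+1}\ge q^{k+2}$.

The output has $v_{2I+1}^Tu=0$. If it is feasible, strong convexity gives

$$f(x)-z^*\ge\tfrac12\|u-u^*\|^2\ge\tfrac12q^{2k+4}.$$

Finally, $\ln(1/q)\le2/(\sqrt\kappa-1)\le20/\rho$. □

For large $\rho$ and $\varepsilon\le1/\rho$, accuracy $\varepsilon$ thus requires $\Omega(\rho\log(\Gamma\mu_0/\varepsilon))$ problems SP, which matches Theorem 3.1. This is a statement about the oracle model. An algorithm with a full description of the cone may do better.

## 6. Conclusion

The ratio of the circumscribed to the inscribed radius is by itself a measure of complexity. If it is at most $\rho-1$ at every interior point, then, given the oracles and a suitable start, $O(\rho L)$ proximal sub-problems give $L$ bits of accuracy for any closed convex objective, in any dimension. This is the bound that Ye and Tse obtained for the simplex. It requires no potential function and no relation between the transformations, and in the deterministic oracle model its order cannot be improved.

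When a barrier with $\nu=o(\rho^2)$ is available, as for the orthant, barrier methods have the better bound. We do not know whether the $O(\rho^2L)$ calls to the cone can be reduced. Nor do we know whether a product of $k$ cones, each with ratio $\rho$, can be handled with $O(\sqrt k\,\rho L)$ sub-problems instead of $O(k\rho L)$.

## References

[1] D. Adil, R. Kyng, R. Peng and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms* (2019); arXiv:1901.06764.

[2] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *Advances in Neural Information Processing Systems* 28 (2015).

[3] R. Bhatia, *Positive Definite Matrices* (Princeton University Press, Princeton, 2007).

[4] S. Bubeck, M.B. Cohen, Y.T. Lee and Y. Li, "An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time," *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018); arXiv:1711.01328.

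[5] J. Dahl, L. Tunçel and L. Vandenberghe, "New complexity bounds for primal–dual interior-point algorithms in conic optimization," arXiv:2509.10263 (2025).

[6] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly* 3 (1956) 95–110.

[7] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[8] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming* 159 (2016) 201–235.

[9] T. Lin, S. Ma, Y. Ye and S. Zhang, "An ADMM-based interior-point method for large-scale linear programming," *Optimization Methods and Software* 36 (2021) 389–424.

[10] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis* 16 (1979) 964–979.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

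[12] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[13] J. Renegar and M. Sondjaja, "A polynomial-time affine-scaling method for semidefinite and hyperbolic programming," arXiv:1410.6734 (2014).

[14] M.V. Solodov and B.F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis* 7 (1999) 323–345.

[15] J.E. Spingarn, "Partial inverse of a monotone operator," *Applied Mathematics and Optimization* 10 (1983) 247–265.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems* 29 (2016).

[17] Y. Ye and E. Tse, "An extension of Karmarkar's projective algorithm for convex quadratic programming," *Mathematical Programming* 44 (1989) 157–179.

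[18] B.H. Zhang, I. Anagnostides, E. Tewolde, R.E. Berker, G. Farina, V. Conitzer and T. Sandholm, "Expected variational inequalities," *Proceedings of the 42nd International Conference on Machine Learning* (2025).

[19] R.-J. Zhang, W. Fu and Y.-H. Dai, "A primal–dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling," arXiv:2608.09206 (2026).
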